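# A SHORT PROOF OF THE ADAPLUS REGRET BOUND: MOMENTUM AS A CONVEX COMBINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Although regret bounds for adaptive methods with momentum resemble the bound for online gradient descent, their proofs are much longer. This work gives a three-step proof of the regret bound for ADAPLUS (ADA+). We write the step as a convex combination and use convexity of the squared norm, which leaves one error term obeying a first-order recursion. The proof covers every momentum schedule in $[0,\beta_1]$, improves the constants, and does not need $\beta_1<\sqrt{\beta_2}$. One correction is unavoidable. The printed theorem omits a factor $\sqrt{G_\infty}/2$ that appears in its own proof, and we show that it is false for large $G_\infty$. We prove the theorem with that factor restored, and obtain the printed inequality itself on an explicit range of $G_\infty$.

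## 1 INTRODUCTION

Adaptive first-order methods are commonly analyzed through online convex optimization (Zinkevich, 2003). The analysis of ADAGRAD (Duchi et al., 2011; McMahan & Streeter, 2010) telescopes squared distances in a growing diagonal metric. ADAM (Kingma & Ba, 2015) adds momentum, but its metric can shrink and its regret can be linear (Reddi et al., 2018; Heilman & Mohanty, 2026). AMSGRAD (Reddi et al., 2018) restores monotonicity with a running maximum. ADAPLUS (Anonymous, n.d., hereafter *the source paper*) applies this maximum to an average of absolute gradients and adds an offset. The main theorem of the source paper is a three-term regret bound for arbitrary momentum parameters $\beta_{1t}\le\beta_1$.

The proof given there has two defects. First, its Lemma 3 replaces $1/(1-\beta_{1t})$ by $1/(1-\beta_1)$ in front of differences that may be negative. Tran & Le (2019) identified the same mistake in the original analysis of AMSGRAD. Second, a factor $\sqrt{G_\infty}/2$ in its equation (B.4) is lost in the statements of its Lemma 2 and Theorem 1.

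In this work, we replace the argument by a shorter one that uses no auxiliary lemma beyond the elementary property of projections. It removes the first defect without enlarging any constant. No proof can remove the second, as a one-round example shows.

## 2 PRELIMINARIES AND MOTIVATIONS

### 2.1 NOTATIONS

Quotients, roots, absolute values and maxima of vectors are taken coordinatewise. We write $[T]=\{1,\dots,T\}$ and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The set $\mathcal X\subset\mathbb R^d$ is nonempty, closed and convex, with $\ell_\infty$ diameter at most $D_\infty$. For a vector $\boldsymbol h_t$ with positive entries, put

$$
\langle \boldsymbol a,\boldsymbol c\rangle_t=\sum_{i=1}^d h_{t,i}a_ic_i,\qquad
\|\boldsymbol a\|_t^2=\langle \boldsymbol a,\boldsymbol a\rangle_t,\qquad
\|\boldsymbol a\|_{t,*}^2=\sum_{i=1}^d \frac{a_i^2}{h_{t,i}}.
$$

Let $\Pi_t$ be the projection onto $\mathcal X$ in the norm $\|\cdot\|_t$. For $\boldsymbol u\in\mathcal X$, first-order optimality gives $\langle\boldsymbol z-\Pi_t\boldsymbol z,\ \Pi_t\boldsymbol z-\boldsymbol u\rangle_t\ge0$. Expanding $\|\boldsymbol z-\boldsymbol u\|_t^2$ then yields

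$$
\|\Pi_t\boldsymbol z-\boldsymbol u\|_t\le\|\boldsymbol z-\boldsymbol u\|_t. \tag{2.1}
$$

### 2.2 MOTIVATIONS

Regret involves the gradient $\boldsymbol g_t$, whereas the algorithm moves along the momentum $\boldsymbol m_t$. We sort the closest analyses by how they pass from one to the other.

- Type I **Solving for the gradient** (Kingma & Ba, 2015; Reddi et al., 2018; the source paper).

  One expands the squared step, divides by $1-\beta_{1t}$, and bounds a cross term containing $\boldsymbol m_{t-1}$. The division spoils the telescoping sum, which then needs a repair. Tran & Le (2019) restrict the schedule or modify the algorithm. The 2019 revision of Reddi et al. has coefficients larger by factors $2$ and $2/(1-\beta_1)$ than those of $A_T$ and $C_T$ in (4.2) below. A separate lemma controls the momentum by unrolling both moving averages and exchanging sums.

- Type II **Shifting the time index** (Alacaoglu et al., 2020).

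  This is the simplest earlier regret analysis we know. An identity splits the linearized regret of AMSGRAD into a main sum, a sum over displacements of the iterates, and a boundary term. Each is estimated separately, and a further lemma, based on a generalized Hölder inequality, controls the momentum. For constant momentum the rate is better than that of the theorem considered here. The analysis covers constant and nonincreasing schedules, whereas this theorem allows arbitrary ones.

- Type III **Keeping the convex combination** (this work).

  For $0\le b<1$, we use

$$
\boldsymbol x-\frac{(1-b)\boldsymbol g+b\,\boldsymbol m}{\boldsymbol h}
=(1-b)\left(\frac{\boldsymbol x}{1-b}-\frac{\boldsymbol g}{\boldsymbol h}\right)+b\left(-\frac{\boldsymbol m}{\boldsymbol h}\right). \tag{2.2}
$$

When convexity of the squared norm is applied to (2.2), the term $\langle\boldsymbol g,\boldsymbol x\rangle$ appears with coefficient exactly $-2$, so no division or repair is needed. The old momentum never meets $\boldsymbol x$, so there is no cross term. The remaining error also dominates the squared dual norm of the new momentum, so neither moving average has to be unrolled.

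The contribution is this splitting and the recursion it produces. The telescoping step is the classical one of Zinkevich (2003) and Duchi et al. (2011), and the final Cauchy–Schwarz estimate is that of Reddi et al. (2018). Comparing each gradient directly with the running maximum is also known. Xu et al. (2020) do so, and dispense with $\beta_1<\sqrt{\beta_2}$, for stochastic optimization with constant momentum.

## 3 THE FRAMEWORK AND METHOD

### 3.1 GENERIC FRAMEWORK

Starting from $\boldsymbol\theta_1\in\mathcal X$ and $\boldsymbol m_0=\boldsymbol 0$, consider the iteration

$$
\boldsymbol g_t=\nabla f_t(\boldsymbol\theta_t),\qquad
\boldsymbol m_t=\beta_{1t}\boldsymbol m_{t-1}+(1-\beta_{1t})\boldsymbol g_t,\qquad
\boldsymbol\theta_{t+1}=\Pi_t\!\left(\boldsymbol\theta_t-\frac{\boldsymbol m_t}{\boldsymbol h_t}\right). \tag{3.1}
$$

### 3.2 SPECIFIC FORM FOR ADAPLUS

ADAPLUS takes $\boldsymbol v_0=\hat{\boldsymbol v}_0=\boldsymbol 0$, an offset $\Delta>0$, and

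$$
\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)|\boldsymbol g_t|,\qquad
\hat{\boldsymbol v}_t=\max(\hat{\boldsymbol v}_{t-1},\boldsymbol v_t),\qquad
\boldsymbol h_t=\frac{\sqrt{\hat{\boldsymbol v}_t+\Delta}}{\alpha_t}. \tag{3.2}
$$

The scalar $1/\alpha_t$ does not affect the projection, so this is Algorithm 2 of the source paper. The maximum is optional in that paper's experiments, but its convergence proof relies on it, as does ours.

## 4 CONVERGENCE ANALYSIS OF ADAPLUS

Let $\boldsymbol\theta^*$ minimize $\sum_{t=1}^Tf_t$ over $\mathcal X$, and let $R_T=\sum_{t=1}^T\big(f_t(\boldsymbol\theta_t)-f_t(\boldsymbol\theta^*)\big)$. All proofs are in Appendix A.

**Theorem 1.** *Take $\alpha_t=\alpha/\sqrt t$ with $\alpha>0$, take $\beta_1,\beta_2\in(0,1)$, and let $\beta_{1t}\in[0,\beta_1]$ be arbitrary. Suppose each $f_t$ is convex with $\|\nabla f_t\|_\infty\le G_\infty$ on $\mathcal X$. Then* ADAPLUS *satisfies*

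$$
\begin{aligned}
R_T\le{}&\frac{D_\infty^2}{2\alpha}\sum_{i=1}^d\sqrt{(\hat v_{T,i}+\Delta)T}
+\frac{\alpha\sqrt{G_\infty(1+\log T)}}{2(1-\beta_1)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2\\
&+\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}}{\alpha_t}\sqrt{\hat v_{t,i}+\Delta}.
\end{aligned}\tag{4.1}
$$

The source paper assumes in addition that $\gamma=\beta_1/\sqrt{\beta_2}<1$. Its printed bound is $R_T\le A_T+B_T+C_T$, where

$$
\begin{aligned}
A_T&=\frac{D_\infty^2}{2\alpha(1-\beta_1)}\sum_{i=1}^d\sqrt{(\hat v_{T,i}+\Delta)T},\\
B_T&=\frac{\alpha(1+\beta_1)\sqrt{1+\log T}}{(1-\beta_1)^2(1-\gamma)\sqrt{1-\beta_2}}\sum_{i=1}^d\|g_{1:T,i}\|_2,\\
C_T&=\frac{D_\infty^2}{2(1-\beta_1)}\sum_{t=1}^T\sum_{i=1}^d\frac{\beta_{1t}}{\alpha_t}\sqrt{\hat v_{t,i}+\Delta}.
\end{aligned}\tag{4.2}
$$

The middle term that it actually derives, in its equation (B.4), is $\frac12\sqrt{G_\infty}\,B_T$. The first corollary compares Theorem 1 with both versions, and the second recovers the claimed rate.

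**Corollary 1.** *In the setting of Theorem 1, suppose $\gamma<1$, and put $\kappa=(1-\beta_1)(1-\gamma)/(1+\beta_1)$. Then*

$$
R_T\le(1-\beta_1)A_T+\frac{\kappa\sqrt{G_\infty}}2B_T+C_T\le A_T+\frac{\sqrt{G_\infty}}2B_T+C_T. \tag{4.3}
$$

*In particular, the printed bound holds whenever $G_\infty\le4/\kappa^2$. For the source paper's choice $(\beta_1,\beta_2)=(0.9,0.999)$, this includes every $G_\infty\le144{,}400$.*

**Corollary 2.** *In the setting of Theorem 1, suppose $\beta_{1t}=\beta_1/t$, or $\beta_{1t}=\beta_1\lambda^{t-1}$ with $\lambda\in(0,1)$. Let $S=2\beta_1\sqrt T$ in the first case and $S=\beta_1/(1-\lambda)^2$ in the second. Then*

$$
R_T\le\frac{dD_\infty^2\sqrt{G_\infty+\Delta}}{2\alpha}\left(\sqrt T+\frac{S}{1-\beta_1}\right)
+\frac{\alpha dG_\infty^{3/2}\sqrt{T(1+\log T)}}{2(1-\beta_1)\sqrt{1-\beta_2}}=\widetilde O(\sqrt T). \tag{4.4}
$$

Finally, a factor of order $\sqrt{G_\infty}$ in (4.3) is necessary.

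**Proposition 1.** *Fix any parameters $\alpha,\Delta,\beta_1,\beta_2,\beta_{11}$ allowed in Corollary 1. There is $c>0$ such that, for every $G_\infty\ge\Delta/\beta_2$, some instance with $d=T=1$ has*

$$
R_1\ge A_1+c\sqrt{G_\infty}\,B_1+C_1,\qquad B_1>0.
$$

*Hence the printed bound fails for all sufficiently large $G_\infty$.*

## 5 FUTURE WORK

For constant momentum, the term $C_T$ has order $T^{3/2}$, both here and in the source paper. Alacaoglu et al. (2020) eliminate the corresponding term for AMSGRAD. We leave open whether an argument as short as ours can do so.

## 6 CONCLUSION

This work proves the regret bound for ADAPLUS by treating momentum as a convex combination throughout. The outcome has three parts:

- **A shorter proof.** One convexity inequality, one telescoping sum and one recursion replace the cross-term estimate and the three summation lemmas of the source paper.
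- **A stronger bound.** Arbitrary schedules are covered, two constants are smaller, and the condition $\gamma<1$ is removed.
- **A necessary correction.** The printed inequality holds on an explicit range of $G_\infty$ and needs a factor of order $\sqrt{G_\infty}$ in general.

## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020. arXiv:2003.09729.

Anonymous. Ada+: A generic framework with more adaptive explicit adjustment for learning rate. Manuscript, n.d.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010.

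S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018. Revised as arXiv:1904.09237, 2019.

Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. *IEEE Access*, 2019. arXiv:1904.03590.

Y. Xu, Y. Xu, Y. Yan, C. Sutcher-Shepard, L. Grinberg, and J. Chen. Parallel and distributed asynchronous adaptive stochastic gradient methods. arXiv:2002.09095, 2020.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOF OF CONVERGENCE

### A.1 PROOF OF THEOREM 1

*Proof.* Write $b_t=\beta_{1t}$, $\boldsymbol x_t=\boldsymbol\theta_t-\boldsymbol\theta^*$, and

$$
e_t=(1-b_t)\|\boldsymbol g_t\|_{t,*}^2+b_t\|\boldsymbol m_{t-1}\|_{t,*}^2.
$$

Set $e_0=0$ and $\boldsymbol h_0=\boldsymbol 0$. By (3.2), each $h_{t,i}$ is nondecreasing in $t$.

**Step 1: one round.** Apply (2.1), and then convexity of $\|\cdot\|_t^2$ to the combination (2.2):

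$$
\begin{aligned}
\|\boldsymbol x_{t+1}\|_t^2\le\left\|\boldsymbol x_t-\frac{\boldsymbol m_t}{\boldsymbol h_t}\right\|_t^2
&\le(1-b_t)\left\|\frac{\boldsymbol x_t}{1-b_t}-\frac{\boldsymbol g_t}{\boldsymbol h_t}\right\|_t^2+b_t\left\|\frac{\boldsymbol m_{t-1}}{\boldsymbol h_t}\right\|_t^2\\
&=\frac{\|\boldsymbol x_t\|_t^2}{1-b_t}-2\langle\boldsymbol g_t,\boldsymbol x_t\rangle+e_t.
\end{aligned}\tag{A.1}
$$

**Step 2: the distances.** Convexity of the losses gives $R_T\le\sum_t\langle\boldsymbol g_t,\boldsymbol x_t\rangle$. Sum (A.1) over $t\in[T]$ and discard $-\|\boldsymbol x_{T+1}\|_T^2$:

$$
\begin{aligned}
2R_T&\le\sum_{t,i}\left(\frac{h_{t,i}}{1-b_t}-h_{t-1,i}\right)x_{t,i}^2+\sum_te_t\\
&\le D_\infty^2\sum_ih_{T,i}+\frac{D_\infty^2}{1-\beta_1}\sum_{t,i}b_th_{t,i}+\sum_te_t.
\end{aligned}\tag{A.2}
$$

For the second line, note that $x_{t,i}^2\le D_\infty^2$ and that its coefficient, $(h_{t,i}-h_{t-1,i})+b_th_{t,i}/(1-b_t)$, is nonnegative.

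**Step 3: the errors.** For $t\ge2$, monotonicity of the weights and convexity of the squared norm give

$$
\|\boldsymbol m_{t-1}\|_{t,*}^2\le\|\boldsymbol m_{t-1}\|_{t-1,*}^2\le e_{t-1}.
$$

Since $\boldsymbol m_0=\boldsymbol 0$, we get $e_t\le\|\boldsymbol g_t\|_{t,*}^2+\beta_1e_{t-1}$ for every $t\in[T]$. Summing,

$$
\begin{aligned}
(1-\beta_1)\sum_te_t\le\sum_{t,i}\frac{g_{t,i}^2}{h_{t,i}}
&\le\frac{\alpha\sqrt{G_\infty}}{\sqrt{1-\beta_2}}\sum_{t,i}\frac{|g_{t,i}|}{\sqrt t}\\
&\le\frac{\alpha\sqrt{G_\infty(1+\log T)}}{\sqrt{1-\beta_2}}\sum_i\|g_{1:T,i}\|_2.
\end{aligned}\tag{A.3}
$$

The second inequality uses $\hat v_{t,i}\ge(1-\beta_2)|g_{t,i}|$ and $|g_{t,i}|\le G_\infty$. The third is Cauchy–Schwarz with $\sum_{t\le T}1/t\le1+\log T$. Inserting (A.3) into (A.2) gives (4.1). $\square$

### A.2 PROOF OF COROLLARY 1

*Proof.* The three terms of (4.1) equal $(1-\beta_1)A_T$, $\frac12\kappa\sqrt{G_\infty}\,B_T$ and $C_T$. Since $0<\kappa<1$, this gives (4.3). The coefficient $\frac12\kappa\sqrt{G_\infty}$ is at most $1$ when $G_\infty\le4/\kappa^2$. At $(\beta_1,\beta_2)=(0.9,0.999)$ we have $\gamma>0.9$, so $\kappa<1/190$ and $4/\kappa^2>144{,}400$. $\square$

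### A.3 PROOF OF COROLLARY 2

*Proof.* Induction in (3.2) gives $\hat v_{t,i}\le G_\infty$, and the gradient bound gives $\|g_{1:T,i}\|_2\le G_\infty\sqrt T$. Also $\sum_t\beta_{1t}\sqrt t\le S$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\ge1}t\lambda^{t-1}=(1-\lambda)^{-2}$. Substitute these estimates into (4.1). $\square$

### A.4 PROOF OF PROPOSITION 1

*Proof.* Write $G=G_\infty$ and $\varepsilon=\alpha(1-\beta_1)/2$. Take

$$
D_\infty=\varepsilon\sqrt G,\qquad\mathcal X=[0,D_\infty],\qquad\theta_1=D_\infty,\qquad f_1(\theta)=G\theta.
$$

Then $R_1=\varepsilon G^{3/2}$ and $\hat v_1+\Delta=(1-\beta_2)G+\Delta\le G$. Therefore

$$
A_1+C_1=\frac{(1+\beta_{11})D_\infty^2\sqrt{\hat v_1+\Delta}}{2\alpha(1-\beta_1)}
\le\frac{\varepsilon^2G^{3/2}}{\alpha(1-\beta_1)}=\frac{\varepsilon}{2}G^{3/2}.
$$

By (4.2), $B_1=KG$ for a constant $K>0$ depending only on $\alpha,\beta_1,\beta_2$. Thus $R_1-A_1-C_1\ge c\sqrt G\,B_1$ with $c=\varepsilon/(2K)$. The printed bound fails as soon as $c\sqrt G>1$. $\square$
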